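# A Sharp Bet on Sparsity: The Lasso Is Within a Factor of Two of Every Symmetric Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much accuracy can be lost by using $\ell_1$-regularization when the signal is not sparse. The "bet on sparsity" principle suggests that the loss is small, although dense regularizers are known to beat the Lasso on some signals. We compare the tuned Lasso with all convex penalties that are invariant under permutations and sign changes. The comparison is made for each fixed signal, and the competing penalty may be designed with knowledge of that signal.

Under orthogonal design, the risk of the Lasso is at most twice that of any such penalty. This is exact for separable penalties and holds up to a logarithmic additive term in general. Under isotropic Gaussian design, twice as many samples give at most twice the squared error, up to lower order terms. In particular, basis pursuit needs essentially at most twice as many measurements as any symmetric convex program. The constant two is optimal for the risk under orthogonal design and for the sample size under Gaussian design. For correlated designs, no constant suffices.

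## 1. Introduction

The Lasso (Tibshirani, 1996) is a standard regularization method for high dimensional regression, and it has many convex competitors. Fu (1998) studied bridge regression, Zou and Hastie (2005) introduced the elastic net, and Bogdan et al. (2015) proposed SLOPE. Experiments show that none of these is best for every signal.

Friedman et al. (2004) nevertheless recommended $\ell_1$-regularization as the default. Their *bet on sparsity* principle argues that the Lasso does well on sparse problems, while no method does well on dense ones. We study the following quantitative form of the principle. *Is there a universal constant such that, on every signal, the tuned Lasso is within that constant of the best symmetric convex regularizer? If so, what is the constant?*

Existing results address parts of this question. The oracle inequality of Donoho and Johnstone (1994) applies to every signal, but it loses a factor of order $\log p$ in dimension $p$. Su and Candès (2016) and Bellec et al. (2018) proved minimax optimality over sparse classes, which does not compare two methods at a given signal. Bellec (2018) gave lower bounds for convex estimators, and Lecué and Shang (2026) obtained sharp signal dependent rates for the Lasso. Wang et al. (2022) compared SLOPE with bridge regression in the limits of small and large noise.

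The closest works are Celentano and Montanari (2022) and Hu and Lu (2022). They describe the limits of convex regularization, and the best SLOPE weights, when the sample size is proportional to $p$. Tan et al. (2026) study such limits for rotationally invariant designs. These characterizations can be evaluated for a given signal distribution, but they give no uniform bound on the gap to the Lasso. Comparisons valid for every signal are known between linear methods (Dhillon et al., 2013; Ali et al., 2019).

In this paper, we show that the universal constant exists and equals two. The core is a scalar inequality that holds for an arbitrary signal distribution. We extend it to non-separable penalties and then to Gaussian design, with no restriction on the sparsity or on the ratio of sample size to dimension. To our knowledge, no bound independent of $p$ was previously available for this comparison.

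## 2. Preliminary

This section fixes the estimators, the notation and the assumptions.

### 2.1 Problem Formulation

We observe $y=X\theta+\xi$, where $X\in\mathbb R^{n\times p}$, the signal $\theta\in\mathbb R^p$ is arbitrary, and $\xi\sim N(0,\sigma^2I_n)$. For a penalty $\Omega:\mathbb R^p\to(-\infty,\infty]$, let
$$
\hat\theta_\Omega\in\arg\min_b\ \tfrac12|y-Xb|^2+\Omega(b).
$$
Here $|\cdot|$ is the Euclidean norm. If there are several minimizers, we take the one of least Euclidean norm. Regularization parameters are absorbed into $\Omega$. The Lasso is the case $\Omega=\lambda\|\cdot\|_1$.

**Example 1: Bridge regression and elastic net.** The penalties $\lambda\|b\|_q^q$ with $q\ge1$, and $\lambda_1\|b\|_1+\lambda_2|b|^2$, are *separable*, that is, of the form $\sum_j\omega(b_j)$.

**Example 2: SLOPE.** The penalty $\sum_j\lambda_j|b|_{(j)}$ pairs decreasing nonnegative weights with the decreasingly sorted magnitudes. In general it is not separable.

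**Example 3: Constraints.** The penalty may be zero on a ball of a symmetric norm and infinite outside it.

### 2.2 Notations and Assumptions

**Assumption 1 (Symmetry Assumption).** (A1) $\Omega$ is proper, lower semicontinuous and convex, and $\Omega(Ub)=\Omega(b)$ for every signed permutation matrix $U$.

All three examples satisfy (A1). Such a penalty is constant or coercive, so $\hat\theta_\Omega$ exists. We allow $\Omega$ to depend on $\theta$, $\sigma$ and $n$. We consider two designs.

**Assumption 2 (Orthogonal Design Assumption).** (A2) $n=p$, $X=I_p$ and $\sigma>0$.

**Assumption 3 (Gaussian Design Assumption).** (A3) The entries of $X$ are independent $N(0,1)$ variables, independent of $\xi$.

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and put $L=\log(2p)$. Let $\mathcal M$ be the class of odd nondecreasing functions on $\mathbb R$. They act on vectors coordinatewise. The function $\psi_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$ belongs to $\mathcal M$, and $t-\psi_\lambda(t)$ is soft thresholding. For $z\sim N(0,I_p)$, define
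$$
r(\theta)=\inf_{\lambda\ge0}\mathrm E|z-\psi_\lambda(\theta+z)|^2 .
$$
Under (A2), the risk of the optimally tuned Lasso is $\sigma^2r(\theta/\sigma)$.

## 3. Risk Inequality for Soft Thresholding

Let $\Theta$ be a real random variable, let $Z\sim N(0,1)$ be independent of it, and put $Y=\Theta+Z$. The estimator $Y-\psi(Y)$ of $\Theta$ has risk
$$
R(\psi)=\mathrm E(Z-\psi(Y))^2 .
$$
The following theorem is the basis of all our upper bounds.

**Theorem 1.** *For every distribution of $\Theta$,*
$$
\inf_{\lambda\ge0}R(\psi_\lambda)\ \le\ 2\inf_{\psi\in\mathcal M}R(\psi).
$$

The proof is in Appendix B. It separates two situations according to $s=\mathrm Ee^{-\Theta^2/2}$.

- If $s\le e^{-1/2}$, the density of $Y$ has no high peak. This forces every rule in $\mathcal M$ to have large risk.
- If $s>e^{-1/2}$, we split the line at the optimal threshold. The possible gain in the tail is bounded by comparison with a truncated normal density. The possible gain in the center is bounded through the posterior mean.

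We apply the theorem to uncorrelated designs in Section 4, and discuss correlated designs in Section 5.

## 4. Analysis on Uncorrelated Designs

### 4.1 Orthogonal Design

**Theorem 2.** *Suppose (A1) and (A2), and let $\theta\in\mathbb R^p$.*

*(i) If $\Omega$ is separable, then $\sigma^2r(\theta/\sigma)\le2\,\mathrm E|\hat\theta_\Omega-\theta|^2$.*

*(ii) In general, even if $\Omega$ is chosen after seeing $y$,*
$$
\sqrt{\sigma^2r(\theta/\sigma)}\ \le\ \sqrt{2\,\mathrm E|\hat\theta_\Omega-\theta|^2}+38\,\sigma\sqrt L .
$$

The proof is in Appendix C. It also covers a fixed convex penalty without symmetry. In that case, (ii) holds with the risk of $\hat\theta_\Omega$ averaged over the signed permutations of $\theta$.

**Comparison with Existing Bounds.** Donoho and Johnstone (1994) compare soft thresholding with an ideal coordinate selector, and their logarithm multiplies the risk. In Theorem 2 the benchmark is the best convex regularizer, and the logarithm is additive. The ratio of risks is therefore at most $2+o(1)$ whenever the competing risk is much larger than $\sigma^2L$.

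### 4.2 Gaussian Design

For a second data set $(X',y')$ with $N$ samples and the same signal $\theta$, we use the square-root form of the Lasso (Belloni et al., 2011):
$$
\min_b\ |y'-X'b|+\lambda\|b\|_1. \tag{1}
$$
Its solutions lie on the usual Lasso path, including the basis pursuit endpoint. The value $\lambda=\infty$ denotes the zero estimator.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Suppose (A1) and (A3), and suppose that for some $\rho>0$*
$$
\Pr(|\hat\theta_\Omega-\theta|\le\rho)\ge\varepsilon .
$$
*Let $(X',y')$ satisfy (A3), with noise variance at most $2\sigma^2$ and sample size*
$$
N\ge(2+\varepsilon)n+CL .
$$
*Then there is a deterministic $\lambda\in(0,\infty]$ such that, with probability at least $1-\varepsilon$, every solution $\hat b$ of (1) satisfies*
$$
|\hat b-\theta|^2\le(2+\varepsilon)\rho^2+C\,\frac{(\sigma^2+\rho^2)L}{n}.
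$$

The proof is in Appendix D. Without noise, the theorem becomes a statement about exact recovery. We say that $\Omega$ *recovers* $\theta$ if $\Omega(\theta)<\infty$ and $\theta$ is the unique minimizer of $\Omega$ on $\{b:Xb=X\theta\}$.

**Corollary 4.** *Suppose (A1) and (A3). If $\Omega$ recovers $\theta$ from $n$ measurements with probability at least $\varepsilon$, then $\|\cdot\|_1$ recovers $\theta$ from $N\ge(2+\varepsilon)n+CL$ measurements with probability at least $1-\varepsilon$.*

### 4.3 Optimality of the Constant

Signals with entries of equal magnitude are extremal. Let $\mathbf 1=(1,\dots,1)^\top$.

**Proposition 5.** *(i) Under (A2), let $\theta=a\mathbf 1$ and let $\Omega$ be the constraint $\|b\|_\infty\le a$. The ratio of the tuned Lasso risk to the risk of $\hat\theta_\Omega$ tends to $2$ as $a/\sigma\to\infty$.*

*(ii) Under (A3), let $p=2n$ and $\theta=\mathbf 1$. Then $\|\cdot\|_\infty$ recovers $\theta$ from $n$ measurements with probability $1/2$, whereas $\|\cdot\|_1$ never recovers it from fewer than $2n$.*

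Part (ii) is the known threshold for binary signals (Mangasarian and Recht, 2011). Corollary 4 shows that no other signal and no other symmetric convex penalty can give an essentially larger saving. Corollary 4 and Proposition 5 are proved in Appendix E.

## 5. Analysis on Correlated Designs

We now show that the assumption on the design cannot be dropped. Let the rows of the design be independent copies of $x=u\mathbf 1+w$, where $u\sim N(0,1)$ and $w\sim N(0,I_p)$ are independent. The prediction error is $\mathcal E(b)=\mathrm E\langle x,b-\theta\rangle^2$. Under (A3), this quantity would equal $|b-\theta|^2$.

**Proposition 6.** *Let $p=n^3$, $\theta=\mathbf 1/p$ and $\sigma=0$. Ridge regression with vanishing penalty ($\Omega=0$) satisfies $\mathcal E(\hat\theta_\Omega)=O_p(n^{-2})$. Every $b$ with at most $N\le p/2$ nonzero coordinates satisfies $\mathcal E(b)\ge1/(2N+1)$.*

The proof is in Appendix E. A Lasso solution from $N$ samples has at most $N$ nonzero coordinates almost surely (Tibshirani, 2013). Hence the Lasso needs at least of order $n^2$ samples here to match what ridge regression achieves with $n$.

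## 6. Conclusion and Future Work

We have shown that, for orthogonal and isotropic Gaussian designs, betting on sparsity costs at most a factor of two relative to symmetric convex regularization. The constant is sharp, and correlation among the covariates can make the cost unbounded.

Our results compare optimally tuned estimators and do not analyze a particular rule for selecting $\lambda$. We also do not know whether the additive term in Theorem 2(ii) can be removed for fixed non-separable penalties. The corresponding constants for group and spectral regularizers remain to be determined.

## Appendix A. Basic Propositions

Let $h=\phi/\bar\Phi$ be the normal hazard function. Then
$$
1/h(t)=\int_0^\infty e^{-tx-x^2/2}\,dx,\qquad h'(t)=h(t)(h(t)-t).
$$
Thus $h$ increases from $0$ to $\infty$, and $1/h$ is log-convex. Also $h(t)>t$, and $h(t)-t\to0$ as $t\to\infty$.

**Proposition 7 (Sampford, 1953).** *The function $h$ is convex, and $0<h'<1$.*

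We use the values $h(0)=\sqrt{2/\pi}$, $h(-\frac12)=0.509\ldots$, $h(\frac12)=1.141\ldots$ and $h(2)=2.373\ldots$.

**Proposition 8 (Gaussian min-max theorem; Gordon, 1988; Thrampoulidis et al., 2015).** *Let $X\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $z\in\mathbb R^p$ have independent $N(0,1)$ entries. Fix $\xi\in\mathbb R^n$, a convex function $\omega:\mathbb R^p\to\mathbb R$, and either $\ell(t)=t$ or $\ell(t)=t^2/2$. For compact $S\subset\mathbb R^p$, put*
$$
\mathsf P(S)=\min_{b\in S}\ \ell(|Xb-\xi|)+\omega(b),
$$
$$
\mathsf A(S)=\min_{b\in S}\ \ell\Big(\big(\big||b|g-\xi\big|-\langle z,b\rangle\big)_+\Big)+\omega(b).
$$
*Then $\Pr(\mathsf P(S)\le\mu)\le2\Pr(\mathsf A(S)\le\mu)$ for all $\mu$. If $S$ is convex, then also $\Pr(\mathsf P(S)\ge\mu)\le2\Pr(\mathsf A(S)\ge\mu)$.*

This is the cited theorem applied to $|v|=\max_{|u|\le1}\langle u,v\rangle$, and to $\max_{|u|\le M}\{\langle u,v\rangle-|u|^2/2\}$ with $M\to\infty$.

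For a standard Gaussian vector $z$, we also use the Poincaré inequality $\mathrm{Var}\,V(z)\le\mathrm E|\nabla V(z)|^2$ and the concentration inequality $\Pr(\mathrm{dist}(z,E)>t)\le e^{-t^2/4}/\Pr(z\in E)$.

## Appendix B. Proof of Theorem 1

All rules are odd, so we may give $\Theta$ an independent random sign. If $\Theta=0$ almost surely, the left hand side is zero, so we exclude this case. Fix $\psi\in\mathcal M$ with $R(\psi)<\infty$.

### B.1 Basic Identities

The density of $Y$ is $f=c\phi$, where
$$
c(y)=\mathrm E[e^{-\Theta^2/2}\cosh(\Theta y)]=\sum_{k\ge0}\frac{q_k\,y^{2k}}{(2k-1)!!},\qquad q_k=\mathrm E\Big[e^{-\Theta^2/2}\frac{(\Theta^2/2)^k}{k!}\Big].
$$
Here $\sum_kq_k=1$ and $q_0=s$. Put $m=c'/c$, $\chi=-f'/f=y-m$ and $\bar F(y)=\int_y^\infty f$. Since $c$ is log-convex, $m$ is nondecreasing and $\chi'\le1$.

Tweedie's formula gives $\mathrm E[Z\mid Y]=\chi(Y)$. Let $y_l\in[0,\infty]$ be the left endpoint of the half-line $\{y>0:\psi(y)>l\}$. For $y>0$ we have $2\psi\chi-\psi^2=2\int_0^\infty(\chi-l)1\{\psi>l\}\,dl$. Hence
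$$
1-R(\psi)=2\int_0^\infty(2\psi\chi-\psi^2)f\,dy=4\int_0^\infty\big[f(y_l)-l\bar F(y_l)\big]dl. \tag{2}
$$
In particular, with $H(l)=f(l)-l\bar F(l)$,
$$
1-R(\psi_\lambda)=4\int_0^\lambda H(l)\,dl. \tag{3}
$$
On $[0,l]$ we have $f\ge s\phi(l)$, so $\bar F(l)\le\frac12-sl\phi(l)$. Therefore
$$
H(l)\ge s(1+l^2)\phi(l)-l/2. \tag{4}
$$
Note that $(1+l^2)\phi(l)$ increases on $[0,1]$.

From $\chi'\le1$ we get $f(y+x)\ge f(y)e^{-\chi(y)x-x^2/2}$. Integration over $x>0$ yields
$$
f(y)/\bar F(y)\le h(y-m(y)). \tag{5}
$$
Since $m(y)\ge m(1)>0$ for $y\ge1$, it follows that $H$ is eventually negative. Also $H(0)>0$. By (3), an optimal threshold $\lambda\in(0,\infty)$ exists and satisfies $H(\lambda)=0$.

From now on $\lambda$ denotes this threshold. Put
$$
Q=\bar F(\lambda),\qquad B_1=\int_0^\lambda ymf\,dy,\qquad B_2=\int_0^\lambda m^2f\,dy .
$$
Then $f(\lambda)=\lambda Q$. Integration by parts gives $\int_0^\lambda y\chi f=\frac12-Q-\lambda^2Q$. Moreover, $2y\chi-y^2=y\chi-ym$ and $\int_\lambda^\infty(2\lambda\chi-\lambda^2)f=\lambda^2Q$. Substituting into (2), we obtain
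$$
R(\psi_\lambda)=2Q+2B_1. \tag{6}
$$

### B.2 The Case $s\le e^{-1/2}$

*Step 1.* By (4), $H(l)\ge s\phi(0)-l/2$ on $[0,1]$. Using the threshold $2s\phi(0)<1$ in (3), and the optimality of $\lambda$, we get
$$
R(\psi_\lambda)\le1-\tfrac2\pi s^2. \tag{7}
$$

*Step 2.* Let $k_l(x)=\int_x^\infty t\phi(t+l)\,dt=\phi(x+l)-l\bar\Phi(x+l)$. Then $f(y)-l\bar F(y)=\mathrm E\,k_l(y-l-\Theta)$.

For $l\ge0$, the integral of $t\phi(t+l)$ over a symmetric interval is nonpositive. Substituting $t=\sqrt{x^2+u^2}$ therefore gives
$$
k_l(x)\le k_l(|x|)=\phi(l)e^{-x^2/2}\int_0^\infty u\,e^{-u^2/2-l\sqrt{x^2+u^2}}du\le e^{-x^2/2}k_l(0).
$$
Since $\int_0^\infty k_l(0)\,dl=1/4$, identity (2) and the symmetry of $\Theta$ imply
$$
1-R(\psi)\le\tfrac12\sup_{u\ge0}\mathrm E\,W(u,|\Theta|),\qquad W(u,a)=e^{-(u-a)^2/2}+e^{-(u+a)^2/2}. \tag{8}
$$

*Step 3.* Fix $u$ and regard $W(u,a)$ as a function of $\zeta=e^{-a^2/2}\in(0,1]$. Its derivative in $\zeta$ is $2e^{-u^2/2}d(a)$, where
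$$
d(a)=\cosh(ua)-\frac{u\sinh(ua)}a=\sum_{k\ge0}\frac{(ua)^{2k}}{(2k)!}\Big(1-\frac{u^2}{2k+1}\Big).
$$
For some $k_0\ge0$, the coefficients are negative for $k<k_0$ and nonnegative for $k\ge k_0$. Hence $a^{-2k_0}d(a)$ is nondecreasing. Once $d$ is nonnegative, it therefore stays nonnegative and is nondecreasing.

As a function of $\zeta$, $W$ is thus first concave and nondecreasing, and then possibly decreasing. Its running maximum is a concave majorant. Define $a_0\ge1$ by $e^{-a_0^2/2}=s$. Jensen's inequality gives
$$
\mathrm E\,W(u,|\Theta|)\le\sup_{a\ge a_0}W(u,a). \tag{9}
$$

*Step 4.* The function $\gamma(a)=\max_uW(u,a)-1$ is Lipschitz. Let $u\ge0$ be a maximizer at a point $a$ where $\gamma$ is differentiable. Since $\partial_uW=0$ there and $\gamma(a)\le e^{-(u+a)^2/2}$,
$$
\gamma'(a)=\partial_aW=-2(u+a)e^{-(u+a)^2/2}\le-2a\gamma(a).
$$
So $e^{a^2}\gamma(a)$ is nonincreasing. The inequality $\cosh u\le e^{u^2/2}$ gives $\gamma(1)=2e^{-1/2}-1$. Hence, for $a\ge a_0$,
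$$
\gamma(a)\le(2\sqrt e-e)s^2\le0.58\,s^2 .
$$
Combining this with (7), (8) and (9), and using $2/\pi>0.58$, we conclude that
$$
2R(\psi)\ge1-0.58\,s^2\ge R(\psi_\lambda).
$$

### B.3 The Case $s>e^{-1/2}$

Define $t$ by $h(t)=\lambda$, and put $v=\mathrm E[Z_+^2\mid Z>t]-\lambda^2$.

*Step 1 (the tail).* We use the density quantile function, which Feng et al. (2024) employed for monotone score approximation. Let $J(u)=f(\bar F^{-1}(u))$ on $[0,Q]$. Then
$$
J(0)=0,\qquad J(Q)=\lambda Q,\qquad J''=-\chi'/J\ge-1/J .
$$
Define $\tilde J$ in the same way from $\tilde f=Q\phi/\bar\Phi(t)$ on $[t,\infty)$. It has the same boundary values and satisfies $\tilde J''=-1/\tilde J$. At a positive interior maximum of $J-\tilde J$ we would have $(J-\tilde J)''\ge1/\tilde J-1/J>0$, which is impossible. Thus $J\le\tilde J$.

For $u\in[0,Q]$ and $l\ge0$, it follows that
$$
J(u)-lu\le\tilde J(u)-lu\le\int_t^\infty(x-l)_+\tilde f(x)\,dx .
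$$
Apply the argument for (2) on $(\lambda,\infty)$, with $u_l=\bar F(\max\{y_l,\lambda\})$. This gives
$$
\int_\lambda^\infty(2\psi\chi-\psi^2)f=2\int_0^\infty[J(u_l)-lu_l]\,dl\le\int_t^\infty x_+^2\tilde f=Q(v+\lambda^2).
$$
For $\psi_\lambda$, the left hand side equals $Q\lambda^2$. On $[0,\lambda]$ we have
$$
(2\psi\chi-\psi^2)-(2y\chi-y^2)\le(\chi-y)^2=m^2 .
$$
Hence $R(\psi_\lambda)-R(\psi)\le2B_2+2Qv$. In view of (6), it remains to prove
$$
B_2-\tfrac12B_1\le Q\big(\tfrac12-v\big). \tag{10}
$$

*Step 2 (the center).* We first show that
$$
m(y)\le y\qquad(0\le y\le\sqrt2). \tag{11}
$$
The series for $c$ gives
$$
\frac{c'(y)}y-c(y)=-s+\sum_{k\ge1}q_kt_k,\qquad t_k=\frac{y^{2k-2}(2k-y^2)}{(2k-1)!!}.
$$
For $0<y^2\le2$ and $k\ge2$, we have $t_{k+1}/t_k\le4/5$. So $t_k\le t_2\le\frac43\min\{1,y^2\}$.

If $1\le y^2\le2$, the expression is at most $-s+\frac43(1-s)$, which is negative because $s>4/7$. If $y^2\le1$, it is at most
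$$
-s+(2-y^2)q_1+\tfrac43y^2(1-s-q_1).
$$
This bound is affine in $y^2$ and negative at $y^2=1$. It is nonpositive at $y=0$, because Jensen's inequality gives $q_1\le s\log(1/s)\le s/2$. This proves (11).

Next, $c'(y)/y$ is increasing, so
$$
c'(y)\le y\,c(\lambda)m(\lambda)/\lambda\qquad(0\le y\le\lambda). \tag{12}
$$
We also have
$$
\int_0^\lambda y^2\phi\,dy=\phi(\lambda)\Big(\frac{\lambda^3}{3}+\frac{\lambda^5}{3\cdot5}+\frac{\lambda^7}{3\cdot5\cdot7}+\cdots\Big).
$$
Use $B_1=\int_0^\lambda yc'\phi$ and $c(\lambda)\phi(\lambda)=\lambda Q$, and bound the series by a geometric one. For $\lambda^2<5$ this gives
$$
B_1\le Q\,m(\lambda)\,\frac{5\lambda^3}{3(5-\lambda^2)}. \tag{13}
$$

*Step 3 (proof of (10) when $t<0$).* Here $\lambda^2<2/\pi$. By (11), $B_2\le B_1$ and $m(\lambda)\le\lambda$. Thus (13) yields
$$
B_2-\tfrac12B_1\le Q\lambda^2\,\frac{5\lambda^2}{6(5-\lambda^2)}\le0.122\,Q\lambda^2 .
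$$
By (4) and $H(\lambda)=0$, we have $\lambda\ge2e^{-1/2}(1+\lambda^2)\phi(\lambda)$. This first gives $\lambda>0.48$. Substituting that value back gives $\lambda>0.53>h(-\frac12)$. Hence $-\frac12<t<0$.

The function $1/(h(t)h(-t))$ is even and log-convex, so it increases with $|t|$. Since $v=1/(2\bar\Phi(t))-\lambda^2$,
$$
\tfrac12-v=\lambda^2\Big(1-\frac1{2h(t)h(-t)}\Big)\ge\lambda^2\Big(1-\frac1{2h(\frac12)h(-\frac12)}\Big)\ge0.13\,\lambda^2 .
$$
This proves (10).

*Step 4 (proof of (10) when $t\ge0$).* Put $w=h'(t)=\lambda(\lambda-t)$. Then $v=1-w$, and $2/\pi\le w<1$ by Proposition 7. In particular, the right hand side of (10) is positive.

Inequality (5) at $y=\lambda$ gives $t\le\lambda-m(\lambda)$, that is, $\lambda m(\lambda)\le w$. Integrating (12) gives $c(0)\ge c(\lambda)(1-w/2)$. Hence on $[0,\lambda]$,
$$
m(y)\le\frac{A}{\lambda^2}\,y,\qquad A=\frac{2w}{2-w}<2 .
$$
If $\lambda^2\le2$, then (11) applies as well. If $\lambda^2>2$, then $A/\lambda^2<1$. In both cases $B_2\le\kappa B_1$, where $\kappa=\min\{1,A/\lambda^2\}$.

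If $\kappa\le\frac12$, then (10) is immediate. Otherwise $t<\lambda<2$, so $0.63<w\le h'(2)<0.89$. By (13),
$$
\frac{B_2-\frac12B_1}{Q}\le\frac{5w}3\cdot\frac{\min\{\lambda^2,A\}-\lambda^2/2}{5-\lambda^2}.
$$
For fixed $A<5/2$, the last fraction is largest at $\lambda^2=A$. The right hand side is therefore at most $5w^2/(3(10-7w))$.

This quantity is at most $w-\frac12$ exactly when $52w^2-81w+30\le0$. The quadratic is negative at both $0.63$ and $0.89$, so it is negative between them. This proves (10) and completes the proof. ∎

## Appendix C. Proof of Theorem 2

By scaling, assume $\sigma=1$. Taking $\Theta$ uniform on the coordinates of $\theta$ in Theorem 1 gives
$$
\mathrm E|z-\psi(\theta+z)|^2\ge r(\theta)/2\qquad(\psi\in\mathcal M). \tag{14}
$$
For a separable penalty, $y-\hat\theta_\Omega=\psi(y)$ with a fixed $\psi\in\mathcal M$. This proves (i).

For a general penalty, the residual map $S(y)=y-\hat\theta_\Omega$ is a proximal map. It is therefore monotone: $\langle S(y)-S(y'),y-y'\rangle\ge0$. By (A1) it commutes with signed permutations.

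Taking for $y'$ a sign change of $y$ shows that $S_j(y)y_j\ge0$. Taking a signed transposition shows that $|S_i(y)|\ge|S_j(y)|$ whenever $|y_i|>|y_j|$. Ties and zero coordinates are handled by equivariance. Thus $S(y)=\psi(y)$ for some $\psi\in\mathcal M$ that depends on $y$. This ordering property is also central to Celentano (2021). Consequently, for all $\Omega$ satisfying (A1) simultaneously,
$$
|\hat\theta_\Omega-\theta|\ge D:=\inf_{\psi\in\mathcal M}|z-\psi(\theta+z)|,\qquad z=y-\theta. \tag{15}
$$

**Lemma 9.** *$\big\|(\sqrt{r(\theta)/2}-D)_+\big\|_{L_2}\le19\sqrt{2L}$.*

**Proof.** Let $\Lambda=\sqrt{2L}$, $\tilde z=\psi_\Lambda(z)$ and $\mathcal M_\Lambda=\{\psi\in\mathcal M:|\psi|\le\Lambda\}$. Clipping is a contraction, so $D\ge\inf_{\mathcal M_\Lambda}|\tilde z-\psi(y)|$.

Let $\hat\psi$ minimize $\mathrm E|\tilde z-\psi(y)|^2$ over $\mathcal M_\Lambda$. It exists by Helly's selection theorem. Put $v=\tilde z-\hat\psi(y)$ and $V=\mathrm E|v|^2$. Since $\mathrm E|z-\tilde z|^2\le pe^{-\Lambda^2/2}<1$, inequality (14) gives $\sqrt V\ge\sqrt{r(\theta)/2}-1$. We may assume $V>0$.

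By convexity of $\mathcal M_\Lambda$, we have $\mathrm E\langle v,\psi(y)-\hat\psi(y)\rangle\le0$ for every fixed $\psi\in\mathcal M_\Lambda$. Define
$$
T=\sup_{a\ge0}\Big|\sum_j\Big(v_j\,\mathrm{sgn}(y_j)1\{|y_j|>a\}-\mathrm E\big[v_j\,\mathrm{sgn}(y_j)1\{|y_j|>a\}\big]\Big)\Big|.
$$
After symmetrization and conditioning on $y$, these sums are partial sums in the order of the $|y_j|$. Doob's inequality therefore gives $\mathrm ET^2\le16V$.

Each $\psi\in\mathcal M_\Lambda$ has the form $\psi(x)=\mathrm{sgn}(x)\int_0^\Lambda1\{\psi(|x|)>l\}\,dl$. So $\langle v,\psi(y)\rangle$ differs from its mean by at most $\Lambda T$. Expanding the square, we get
$$
D^2\ge|v|^2-4\Lambda T\ge V-U,\qquad U=\big||v|^2-V\big|+4\Lambda T .
$$
The $v_j$ are independent and bounded by $2\Lambda$, so $\mathrm{Var}|v|^2\le4\Lambda^2V$. Thus $\|U\|_{L_2}\le18\Lambda\sqrt V$. Finally $D\ge\sqrt V-U/\sqrt V$, and $18\Lambda+1\le19\Lambda$. ∎

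Part (ii) follows from (15), Lemma 9 and the triangle inequality in $L_2$.

For a penalty without symmetry, average $U^\top S(Uy)$ over all signed permutation matrices $U$. The result is monotone and equivariant, so (15) applies to the corresponding estimator. By Jensen's inequality, its risk is at most the averaged risk of $\hat\theta_\Omega$. ∎

## Appendix D. Proof of Theorem 3

Throughout, $C$ denotes constants that depend only on $\varepsilon$. For a fixed $\xi\in\mathbb R^n$, put $G(t)=\sqrt{nt^2+|\xi|^2}$. Let $g_1$ be the component of $g$ along $\xi$, or along any fixed direction if $\xi=0$. The triangle inequality in the plane gives
$$
\big||tg-\xi|-G(t)\big|\le\Gamma t\quad(t\ge0),\qquad\Gamma=2|g_1|+\big||g|-\sqrt n\big|,\qquad\mathrm E\Gamma\le3. \tag{16}
$$

The first lemma shows that success of any penalty in regression forces a small soft thresholding risk.

**Lemma 10.** *Suppose (A1), (A3), $\sigma^2+\rho^2=n$ and $\Pr(|\hat\theta_\Omega-\theta|\le\rho)\ge\varepsilon$. Then*
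$$
\sqrt{r(\theta)/2}\le\rho+C(\sqrt\rho+\sqrt L).
$$

**Proof.** *Step 1.* Replace $\Omega$ by its Moreau envelope plus a small multiple of $|\cdot|^2$. Let the smoothing parameter, and then the multiple, tend to zero. The minimizer converges to $\hat\theta_\Omega$ for every data set. We may thus assume that $\Omega$ is finite and strongly convex, and that the error is at most $\rho+1$ with probability at least $\varepsilon/2$.

By concentration of $|\xi|$, we can fix $\xi$ with $\big||\xi|-\sigma\sqrt n\big|\le C\sigma$ for which this success event has conditional probability at least $\varepsilon/4$. Since $\sigma\le\sqrt n$, the number $\tilde\sigma=|\xi|/\sqrt n$ satisfies $|\tilde\sigma-\sigma|\le C$.

*Step 2.* Let $S_1$ be the centered ball of radius $\rho+1$. For $e\in S_1$, put
$$
K_e=\{b:\Omega(\theta+b)\le\Omega(\theta+e)\}.
$$
Let $S_2$ be a ball containing all these sets. Use Proposition 8 with $\ell(t)=t^2/2$ and $\omega=\Omega(\theta+\cdot)$.

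On the success event, $\mathsf P(S_1)=\mathsf P(S_2)$. Let $\mu$ be a median of this value given success. Then each of the events $\{\mathsf A(S_1)\le\mu\}$ and $\{\mathsf A(S_2)\ge\mu\}$ has probability at least $\varepsilon/16$.

By Gaussian concentration, (16) and Lemma 9, we can fix a point $(g,z)$ within distance $C$ of both events such that
$$
\Gamma\le C,\qquad D\ge\sqrt{r(\theta)/2}-C\sqrt L. \tag{17}
$$
Put $A(b)=G(|b|)-\langle z,b\rangle$. The quantity $\big||b|g-\xi\big|-\langle z,b\rangle$ is $\sqrt2|b|$-Lipschitz in $(g,z)$. Hence there is $e\in S_1$ such that, for all $b\in S_2$,
$$
\tfrac12(A(e)-C|e|)_+^2+\Omega(\theta+e)\le\mu\le\tfrac12(A(b)+C|b|)_+^2+\Omega(\theta+b).
$$
If $\Omega(\theta+b)<\Omega(\theta+e)$, this implies
$$
A(e)-A(b)\le C(|e|+|b|). \tag{18}
$$
Such points $b$ are dense in $K_e$, unless $K_e=\{e\}$. So (18) holds on all of $K_e$.

*Step 3.* Let $b^*$ be the projection of $z$ onto $K_e$, and put $\beta=|b^*|$. Then $\theta+b^*$ is the projection of $\theta+z$ onto a convex set that is invariant under signed permutations. By (15), $D\le\beta$.

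Put $\delta=1+\sqrt\rho$. By (17), it suffices to show that $\beta\le\rho+C\delta$. We may assume $\beta\ge|e|+\delta$. Define
$$
b=e+\frac{\delta}{\beta-|e|}(b^*-e)\in K_e .
$$
Then $|b|\le|e|+\delta$. The projection inequality gives $\langle z,b^*-e\rangle\ge\langle b^*,b^*-e\rangle\ge\beta(\beta-|e|)$, so $\langle z,b-e\rangle\ge\beta\delta$.

Put $t_0=\rho+1+\delta$. Since $G$ is increasing and convex, (18) yields
$$
\beta\le G'(t_0)+C(2|e|+\delta)/\delta\le G'(t_0)+C\delta .
$$
Finally, $\sqrt{t_0^2+\tilde\sigma^2}\ge\sqrt{\rho^2+\sigma^2}-C=\sqrt n-C$. Therefore
$$
G'(t_0)=\frac{t_0\sqrt n}{\sqrt{t_0^2+\tilde\sigma^2}}\le t_0+C,
$$
which gives the assertion. ∎

The second lemma converts a small soft thresholding risk into success of the Lasso.

**Lemma 11.** *Let $\theta\ne0$, and let $\lambda$ attain $r=r(\theta)$. There is a constant $C$ with the following property. Suppose that $\beta>0$ and a fixed noise vector $\xi\in\mathbb R^N$ satisfy*
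$$
\beta^2\ge(1+\varepsilon)r+CL,\qquad\beta^2+|\xi|^2/N\le N .
$$
*Then, with probability at least $1-\varepsilon$ over the Gaussian design, every solution of (1) is within distance $\beta$ of $\theta$.*

**Proof.** *Step 1.* Define $G$ with $N$ in place of $n$, and put $k=G(\beta)-\beta^2/2$. Since $G(\beta)\le N$, the function $G(t)-t^2/2$ is nondecreasing on $[0,\beta]$. Also $G(\beta)\ge\sqrt N\beta\ge\beta^2$. Hence
$$
G(t)\le k+t^2/2\quad(0\le t\le\beta),\qquad k\ge\beta^2/2. \tag{19}
$$

*Step 2.* The function $q(b)=\frac12|b|^2-\langle z,b\rangle+\lambda\|\theta+b\|_1$ is $1$-strongly convex. Its minimizer is $b_0=z-\psi_\lambda(\theta+z)$, and $\mathrm E|b_0|^2=r$. Put
$$
q^*=\min_{|b|\le\beta}q(b),\qquad V=\langle z,b_0\rangle-\tfrac12|b_0|^2,\qquad I=\{j:|\theta_j+z_j|>\lambda\}.
$$
Stein's identity and (6) give $\mathrm E\langle z,b_0\rangle=\mathrm E\,\#I\le r$, so $\mathrm EV\le r/2$.

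The derivative $\partial V/\partial z_j$ equals $z_j$ for $j\in I$ and $(b_0)_j$ otherwise. By the Poincaré inequality,
$$
\mathrm{Var}\,V\le r+2Lr+p\,\mathrm E[Z^21\{Z^2>2L\}]\le C(r+1)L .
$$
Moreover, $|b_0|$ is $1$-Lipschitz and $q^*$ is $\beta$-Lipschitz in $z$. Hence there is $C_1=C_1(\varepsilon)$ such that, with probability at least $1-\varepsilon/4$,
$$
|b_0|\le\sqrt r+C_1,\qquad|q^*-\mathrm Eq^*|\le C_1\beta,\qquad\Gamma\le C_1,\qquad V\le\tfrac r2+C_1\sqrt{(r+1)L}.
$$
If the constant in the statement is large enough, then on this event
$$
|b_0|<\beta,\qquad\tfrac12(\beta-|b_0|)^2>5C_1\beta,\qquad V\le\beta^2/2\le k .
$$

*Step 3.* Use Proposition 8 with $\ell(t)=t$ and $\omega=\lambda\|\theta+\cdot\|_1$. Let $S$ be the centered ball of radius $\beta$, and put $\mu=k+\mathrm Eq^*+3C_1\beta$. We work on the event of Step 2.

Evaluating at $b_0$, and using (16), (19) and $k-V\ge0$, gives
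$$
\mathsf A(S)\le k-V+C_1\beta+\omega(b_0)=k+q^*+C_1\beta<\mu .
$$
On the boundary $\partial S$, strong convexity gives
$$
\mathsf A(\partial S)\ge k+q^*+\tfrac12(\beta-|b_0|)^2-C_1\beta>\mu .
$$
By Proposition 8, $\mathsf P(S)<\mu<\mathsf P(\partial S)$ with probability at least $1-\varepsilon$. The objective is convex, so all its minimizers then lie inside $S$. ∎

**Proof of Theorem 3.** If $\theta=0$, take $\lambda=\infty$. Otherwise rescale $\theta$, $\sigma$, $\rho$ and $\Omega$ so that $\sigma^2+\rho^2=n$. Problem (1) is equivariant under this rescaling.

Lemma 10 gives $r(\theta)\le(2+\varepsilon/4)\rho^2+CL$. For a large enough $C'$, the value $\beta^2=(2+\varepsilon)\rho^2+C'L$ satisfies the first condition of Lemma 11, with $\varepsilon/4$ in place of $\varepsilon$.

Let $N\ge(2+\varepsilon)n+C'L$. For large $C'$, the noise $\xi'$ of the second data set satisfies $|\xi'|^2/N\le(2+\varepsilon)\sigma^2$ with probability at least $1-\varepsilon/2$. On this event,
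$$
\beta^2+|\xi'|^2/N\le(2+\varepsilon)n+C'L\le N .
$$
Apply Lemma 11 conditionally on $\xi'$ and undo the scaling. ∎

## Appendix E. Proofs of the Remaining Statements

### E.1 Proof of Corollary 4

The case $\theta=0$ is trivial. Otherwise let $I$ be the support of $\theta$, and put $a=\min_{j\in I}|\theta_j|$. Apply Theorem 3 to the constraint $\Omega(b)\le\Omega(\theta)$, with $\sigma=0$ and $\rho$ small. With probability at least $1-\varepsilon$, all solutions of (1) lie within $a/2$ of $\theta$. Let $\hat b$ be one of them.

Suppose that $X'v=0$, $v\ne0$ and $\|\theta+v\|_1\le\|\theta\|_1$. Then
$$
\sum_{j\in I}\mathrm{sgn}(\theta_j)v_j+\sum_{j\notin I}|v_j|\le0 .
$$
For $t\ge0$ with $|\hat b+tv-\theta|<a$, the signs on $I$ agree with those of $\theta$. Hence $\|\hat b+tv\|_1\le\|\hat b\|_1$, and $\hat b+tv$ also solves (1). This produces solutions farther than $a/2$ from $\theta$, a contradiction. ∎

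### E.2 Proof of Proposition 5

(i) Take $\sigma=1$. The constrained estimator has risk $\mathrm E\min\{Z_+,2a\}^2$ per coordinate, which tends to $1/2$. The risk of soft thresholding per coordinate equals $1$ at $\lambda=0$. For every $\lambda$, it is at least
$$
\mathrm E\min\{(Z-\lambda)^2,a^2\}\ge\mathrm E\min\{Z^2,a^2\},
$$
which tends to $1$.

(ii) The norm $\|\cdot\|_\infty$ recovers $\mathbf 1$ exactly when $\ker X$ contains no nonzero nonnegative vector. Equivalently, the $2n$ columns of $X$ lie in an open half-space. By Wendel (1962), this has probability $2^{1-2n}\sum_{k<n}\binom{2n-1}k=1/2$.

On the other hand, some $\ell_1$-minimizer under $N$ linear constraints has at most $N$ nonzero coordinates. So $\mathbf 1$ is not the unique minimizer when $N<2n$. ∎

### E.3 Proof of Proposition 6

Write $X=u\mathbf 1^\top+W$, where $u\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$ are independent and standard Gaussian. Put $e=\hat\theta_\Omega-\theta$ and $t=|\langle\mathbf 1,e\rangle|$.

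The least norm solution satisfies $Xe=0$ and $|\hat\theta_\Omega|\le|\theta|$. These give $t|u|^2\le|W^\top u||e|$ and $|e|^2\le2t/p$. Hence
$$
t\le\frac{2|W^\top u|^2}{p|u|^4}=O_p(1/n),\qquad\mathcal E(\hat\theta_\Omega)=t^2+|e|^2=O_p(n^{-2}).
$$

Now let $b$ have at most $N\le p/2$ nonzero coordinates, and put $a=\langle\mathbf 1,b\rangle$. Then $|b|^2\ge a^2/N$, so
$$
\mathcal E(b)\ge\Big(1+\frac1p\Big)(a-1)^2+\Big(\frac1N-\frac1p\Big)a^2\ge(a-1)^2+\frac{a^2}{2N}\ge\frac1{2N+1}.\qquad∎
$$

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
- P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
- A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.
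- M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
- M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. *Inf. Inference*, 2021.
- M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- P. S. Dhillon, D. P. Foster, S. M. Kakade and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.
- D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv preprint, 2024.
- J. Friedman, T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. Discussion of boosting papers. *Ann. Statist.*, 2004.
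- W. J. Fu. Penalized regressions: the bridge versus the lasso. *J. Comput. Graph. Statist.*, 1998.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- H. Hu and Y. M. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inf. Theory*, 2022.
- G. Lecué and Z. Shang. Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622, 2026.
- O. L. Mangasarian and B. Recht. Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.*, 2011.
- M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.
- W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 2016.
- B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
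- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, 1996.
- R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 2013.
- S. Wang, H. Weng and A. Maleki. Does SLOPE outperform bridge regression? *Inf. Inference*, 2022.
- J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.
- H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. B*, 2005.
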